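\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\V{\mathrm{Var}}
\def\ii{\mathrm{i}}

\title{A short proof of the Edgeworth expansion for randomly weighted linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Nasari and Ould-Haye obtained an Edgeworth expansion, with remainder $O(1/n)$, for randomly weighted linear processes in which either the innovations or the weights satisfy the Cram\'er condition. Their proof rests on the G\"otze--Hipp theorem for weakly dependent sequences. We give a short direct proof whose only non-elementary ingredient is Esseen's smoothing inequality. The proof also needs less: four moments instead of five, and summable coefficients instead of exponentially decreasing ones.
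\end{abstract}

\section{Introduction}

Inference about a population mean is commonly based on the central limit theorem (CLT), whose error for a sample of size $n$ is typically of order $1/\sqrt n$. The Edgeworth expansion shows that the leading part of this error is proportional to the skewness of the normalized sum (cf., e.g., Feller \cite{Feller} for i.i.d.\ data). Nasari and Ould-Haye \cite{NOH} proposed to remove this part, for data from a linear process, by multiplying the observations by suitably shifted random weights. The result behind the gain in accuracy is their Theorem 3.1, an Edgeworth expansion for the weighted sum with remainder $O(1/n)$.

The proof in \cite{NOH}, which is the only one known to us, verifies the hypotheses of the general theorem of G\"otze and Hipp \cite{GH}. These include approximation and mixing at exponential rates and a conditional Cram\'er condition. The expansion itself then comes from the long argument of \cite{GH}. A different general theory, due to Jirak, Wu and Zhao \cite{JWZ}, allows polynomially decaying dependence. It is also long, and the remainder in its Theorem 2.8 is of order $n^{-1}(\log n)^5$ plus a high frequency term which has to be estimated separately.

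In this paper we prove the expansion of \cite{NOH} without any limit theorem for dependent variables. Given the weights, the statistic is a linear combination of independent innovations, so its conditional characteristic function is a product. The coefficients of the combination depend on the weights in a triangular way, which allows us to integrate the weights out one at a time. This produces a single bound for the product, valid at all frequencies and under either Cram\'er condition. What remains is Taylor's formula and a variance computation.

Several of the devices used here are known. Rewriting a linear statistic in terms of the innovations is classical, and Fa\"y, Moulines and Soulier \cite{FMS} used it to obtain Edgeworth expansions of densities when the weights are non-random. Averaging a product of characteristic functions over random coefficients is central in Klartag and Sodin \cite{KS} and Bobkov \cite{Bobkov}, where the summands are independent and the coefficients are uniform on the sphere. A conditional expansion of such a product at bounded frequencies also appears in Butyrin \emph{et al.} \cite[Section 4.3]{BMNS}. Our double use of the Cauchy--Schwarz inequality in (\ref{sym}) is a simple case of the symmetrization of G\"otze \cite{Gotze}. Finally, setting aside a block of variables to supply the decay of a remainder is a standard device for symmetric statistics (cf., e.g., Bentkus, G\"otze and van Zwet \cite{BGZ}). Our contribution is to combine these devices with the triangular structure.

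The paper is organized as follows. Section \ref{setting} recalls the randomized pivot and its skewness. Section \ref{result} states the expansion and compares it with the statement in \cite{NOH}. The proofs are in Section \ref{proofs}.

\section{The randomized pivot and its skewness}\label{setting}

Let $X_1,\ldots,X_n$ be observations from the linear process
\begin{equation}\label{process}
X_t=\mu+\sum_{k=0}^\infty a_k\zeta_{t-k},
\end{equation}
where the innovations $\zeta_j$, $j\in\mathbb Z$, are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$, and the real coefficients $a_k$ are square summable and not all zero. We put $a_k=0$ for $k<0$ and write $\gamma_h=\sigma^2\sum_k a_ka_{k+h}$, $h\in\mathbb Z$, for the autocovariances.

Let the weights $w_1,w_2,\ldots$ be i.i.d.\ and independent of the data, and let $\theta_n$ be real constants. The randomized pivot of \cite{NOH} and its skewness are
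\begin{equation}\label{pivot}
T_n=\frac1{s_n}\sum_{k=1}^n(w_k-\theta_n)(X_k-\mu),\qquad \beta_n=\E T_n^3,
\end{equation}
where $s_n^2$ is the variance of the sum, that is,
\begin{equation}\label{variance}
s_n^2=n\gamma_0\V(w_1)+(\E w_1-\theta_n)^2\,\V\Big(\sum_{k=1}^nX_k\Big).
\end{equation}
In \cite{NOH}, the quantities $T_n$, $\beta_n$ and $s_n^2$ are denoted by $T_{n,X,w}(\theta_n)$, $\beta_{T_{n,X,w}}(\theta_n)$ and $n\mathfrak D_{n,X,w}$. The randomization scheme of that paper selects $\theta_n$ so as to make
\[
\delta_n:=\frac1n\,\E\Big(\sum_{k=1}^n(w_k-\theta_n)(X_k-\mu)\Big)^3
\]
zero or small.

A random variable $\xi$ satisfies the \emph{Cram\'er condition} if $\limsup_{u\to\infty}|\E e^{\ii u\xi}|<1$. The standard normal distribution function and density are denoted by $\Phi$ and $\phi$.

\section{The effect of the skewness on the error of the CLT}\label{result}

\begin{theorem}\label{main}
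Let $T_n$ and $\beta_n$ be as in (\ref{pivot}), with $\{\theta_n\}$ bounded. Assume that
\begin{itemize}
\item[(i)] either $w_1$ is non-degenerate and at least one of $\zeta_1$, $w_1$ satisfies the Cram\'er condition,

or $w_1$ is a.s.\ constant, $\zeta_1$ satisfies the Cram\'er condition, $\sum_k a_k\ne0$ and $\liminf_n|\E w_1-\theta_n|>0$;
\item[(ii)] $\sum_k|a_k|<\infty$;
\item[(iii)] $\E\zeta_1^4<\infty$;
\item[(iv)] $\E w_1^4<\infty$.
\end{itemize}
Then, as $n\to\infty$, we have $\beta_n=O(1/\sqrt n)$ and
\begin{equation}\label{EE}
\sup_{x\in\mathbb R}\Big|P(T_n\le x)-\Phi(x)-\frac{\beta_n}{6}(1-x^2)\phi(x)\Big|=O(1/n).
\end{equation}
\end{theorem}

\noindent
The second order accuracy of the randomization scheme is an immediate consequence.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{main},
\[
\sup_{x\in\mathbb R}|P(T_n\le x)-\Phi(x)|=O\big(|\delta_n|/\sqrt n+1/n\big).
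\]
In particular, the error of the CLT is $O(1/n)$ when $\delta_n=0$.
\end{corollary}

\begin{remark}
Theorem \ref{main} covers every case of Theorem 3.1 of \cite{NOH}. The latter assumes that $\theta_n$ converges to a limit other than $\E w_1$, that $a_k$ decreases exponentially, that $\zeta_1$ and $w_1$ have five moments, and that one of the following holds:
\begin{itemize}
\item[(a)] $\zeta_1$ satisfies the Cram\'er condition and $\sum_k a_k(w_{k+1}-\theta_n)\ne0$ a.s.\ for all $n$;
\item[(b)] $w_1$ satisfies the Cram\'er condition and $X_1\neq0$ a.s.
\end{itemize}
For non-degenerate weights, each of (a) and (b) implies the first alternative in (i), and the non-vanishing requirements are not needed. Constant weights cannot satisfy (b), and for them (a) gives the second alternative in (i). Theorem \ref{main} also improves relation (3.3) of \cite{NOH}, where four moments yield the remainder $o(1/\sqrt n)$.
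\end{remark}

\begin{remark}
In \cite{NOH} the correction term is printed as $\beta_nH(x)/\sqrt n$, with $H$ described as a cubic polynomial. This has to be read as the usual Edgeworth term, which is what \cite{GH} provides and what appears in (\ref{EE}). The factor $1/\sqrt n$ is already contained in $\beta_n$, and the cubic polynomial belongs to the density $\beta_n(x^3-3x)\phi(x)/6$ of the correction. Taken literally, the printed formula would make the error of the CLT $O(1/n)$ at each $x$ whatever the skewness, which is false. For example, let $X_t=\zeta_t$ and $\theta_n=0$, with $\zeta_1+1$ and $w_1$ standard exponential. Then $\beta_n=3\sqrt{2/n}$, and hence $P(T_n\le0)-1/2\sim1/(2\sqrt{\pi n})$.
\end{remark}

\section{Proofs}\label{proofs}

\subsection*{Proof of Theorem \ref{main}}

We may assume that $\mu=0$ and $\sigma=1$. Since only the joint law of the weights and the data matters, we may also take the weights to be independent of the innovations. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants which may change from line to line. They depend only on the laws of $\zeta_1,w_1$ and on the sequences $\{a_k\},\{\theta_n\}$.

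Let $\psi$ be the characteristic function of $\zeta_1$, and put $\kappa=\E\zeta_1^3$, $A=\sum_k|a_k|$ and $v_k=w_k-\theta_n$. Note that $\sum_h|\gamma_h|\le A^2$ and $\E v_1^4\le C$. Collecting the terms that contain $\zeta_j$, we get
\[
T_n=\frac1{s_n}\sum_{j\in\mathbb Z}b_j\zeta_j,\qquad b_j=\sum_{k=1}^na_{k-j}v_k .
\]
If the weights are constant, (i) gives
\begin{equation}\label{constant}
|b_j|=|\E w_1-\theta_n|\,|a_0+\cdots+a_{n-j}|\ge c,\qquad 1\le j\le n/2 .
\end{equation}
In all cases
\begin{equation}\label{order}
cn\le s_n^2\le Cn .
\end{equation}
Both bounds follow from (\ref{variance}), except for the lower bound with constant weights, which follows from $s_n^2=\sum_jb_j^2$ and (\ref{constant}).

Given the weights, $\sum_j|b_j|$ is finite, so $T_n$ is an $L^4$-convergent series of independent terms. Its conditional characteristic function and its conditional second and third moments are
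\[
f(t)=\prod_j\psi(tb_j/s_n),\qquad V=s_n^{-2}\sum_jb_j^2,\qquad K=\kappa s_n^{-3}\sum_jb_j^3 .
\]
In particular, $\E V=1$ and $\E K=\beta_n$. Define also
\[
L=s_n^{-4}\sum_jb_j^4,\qquad R=(V-1)^2+L,\qquad D(t)=-\frac{t^2}2(V-1)-\frac{\ii t^3}6K .
\]
The Cauchy--Schwarz inequality and $\sqrt V\le1+|V-1|$ give
\begin{equation}\label{K}
|K|\le|\kappa|\sqrt{VL}\le|\kappa|(\sqrt R+R).
\end{equation}

We shall prove three estimates, each for all real $t$. First, for all values of the weights,
\begin{equation}\label{taylor}
\big|f(t)-e^{-t^2/2}(1+D(t))\big|\le C(t^2+t^6)\,R\,\big(|f(t)|+e^{-t^2/2}\big).
\end{equation}
Second, if $I\subset\{1,\ldots,n\}$ has at least $n/4$ elements and $Y\ge0$ is a function of the weights $w_k$ with $k\notin I$, then
\begin{equation}\label{decay}
\E\big(Y|f(t)|\big)\le e^{-c\min(t^2,n)}\,\E Y .
\end{equation}
Third, as a consequence of (\ref{decay}),
\begin{equation}\label{remainder}
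\E R\le\frac Cn,\qquad \E\big(R|f(t)|\big)\le\frac Cn\,e^{-c\min(t^2,n)} .
\end{equation}

\medskip\noindent
\emph{Proof of (\ref{taylor}).}
Put $\varepsilon=(t^2+t^6)R$. Since $|t|^3$ and $t^4$ are at most $t^2+t^6$, the definition of $R$ and (\ref{K}) give
\[
t^4L\le\varepsilon,\qquad |D(t)|\le C(\sqrt\varepsilon+\varepsilon).
\]
By (iii) and Taylor's formula, there is $\eta\in(0,1]$ such that
\[
\log\psi(x)=-x^2/2-\ii\kappa x^3/6+O(x^4),\qquad |x|\le\eta .
\]
If $\varepsilon\le\eta^4$, then $|tb_j/s_n|\le(t^4L)^{1/4}\le\eta$ for every $j$. Summing the logarithms, and using $|D(t)|^2\le C\varepsilon\le C$, we obtain
\[
f(t)=e^{-t^2/2}\,e^{D(t)+O(\varepsilon)}=e^{-t^2/2}\big(1+D(t)+O(\varepsilon)\big),
\]
which implies (\ref{taylor}). If $\varepsilon>\eta^4$, then $1+|D(t)|\le C\varepsilon$, and (\ref{taylor}) follows from the triangle inequality.

\medskip\noindent
\emph{Proof of (\ref{decay}).}
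Let $m(x)=\min(x^2,1)$, so that $m(xy)\ge m(x)m(y)$. If $\xi$ has finite variance and satisfies the Cram\'er condition, then its characteristic function $g$ obeys
\begin{equation}\label{cramer}
|g(x)|^2\le1-c\,m(x),\qquad x\in\mathbb R .
\end{equation}
Indeed, $|g(x)|=1$ for some $x\neq0$ would make $e^{\ii x\xi}$ a.s.\ constant, so that $|g|=1$ at all integer multiples of $x$, contrary to the Cram\'er condition. By that condition and continuity, $|g|$ is therefore bounded away from $1$ outside any neighbourhood of $0$. Near $0$ we have $|g(x)|^2=1-x^2\V(\xi)+o(x^2)$ with $\V(\xi)>0$, and (\ref{cramer}) follows.

Put $u=t/s_n$. By (\ref{order}), $n\,m(u)\ge c\min(t^2,n)$, so it suffices to prove (\ref{decay}) with the factor $e^{-cn\,m(u)}$. For constant weights this is immediate from (\ref{constant}) and (\ref{cramer}).

Suppose now that $w_1$ is non-degenerate, and let $r$ be the least index with $a_r\ne0$. Then
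\[
b_{k-r}=a_rw_k+(\text{a function of }w_{k+1},\ldots,w_n),\qquad 1\le k\le n .
\]
Bound $|f(t)|$ by $\prod_{k\in I}|\psi(ub_{k-r})|$, and integrate out the weights $w_k$, $k\in I$, in increasing order of $k$. When its turn comes, $w_k$ occurs in the factor $|\psi(ub_{k-r})|$, but in no other remaining factor and not in $Y$. Hence, with $z=ua_r$,
\begin{equation}\label{triangular}
\E\big(Y|f(t)|\big)\le\rho^{|I|}\,\E Y,\qquad \rho:=\sup_{y\in\mathbb R}\E|\psi(zw_1+y)| .
\end{equation}
Let $\chi$ be the characteristic function of $w_1$, and put $\tilde\zeta=\zeta_1-\zeta_2$ and $\tilde w=w_1-w_2$. For every $y$,
\[
\big(\E|\psi(zw_1+y)|\big)^2\le\E|\psi(zw_1+y)|^2=\E e^{\ii(zw_1+y)\tilde\zeta}\le\E|\chi(z\tilde\zeta)| .
\]
Squaring once more, we arrive at
\begin{equation}\label{sym}
\rho^4\le\E|\chi(z\tilde\zeta)|^2=\E e^{\ii z\tilde w\tilde\zeta}=\E|\psi(z\tilde w)|^2 .
\end{equation}
By (\ref{cramer}), this quantity is at most $1-c\,m(u)\,\E m(a_r\tilde\zeta)$ if $w_1$ satisfies the Cram\'er condition, and at most $1-c\,m(u)\,\E m(a_r\tilde w)$ if $\zeta_1$ does. Both expectations are positive, because $\zeta_1$ and $w_1$ are non-degenerate. Thus $\rho\le e^{-c\,m(u)}$, and (\ref{decay}) follows from (\ref{triangular}) and $|I|\ge n/4$.

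\medskip\noindent
\emph{Proof of (\ref{remainder}).}
Partition $\{1,\ldots,n\}$ into three sets $I_1,I_2,I_3$, each with at least $n/4$ elements. Since $\sum_jb_j^2=\sum_{k,l}\gamma_{l-k}v_kv_l$, we have
\[
s_n^2(V-1)=\sum_{p,q=1}^3Q_{pq},\qquad Q_{pq}:=\sum_{k\in I_p,\ l\in I_q}\gamma_{l-k}\big(v_kv_l-\E(v_kv_l)\big).
\]
H\"older's inequality gives $b_j^4\le A^3\sum_k|a_{k-j}|v_k^4$, whence $\sum_jb_j^4\le A^4\sum_kv_k^4$. By (\ref{order}), therefore,
\begin{equation}\label{split}
R\le\frac C{n^2}\Big(\sum_{p,q=1}^3Q_{pq}^2+\sum_{k=1}^nv_k^4\Big).
\end{equation}
For a fixed lag $h=l-k$, the sum $Q_{pq}$ involves at most $n$ centered products $v_kv_{k+h}-\E(v_kv_{k+h})$. Each has variance at most $\E v_1^4$ and is uncorrelated with all but at most two of the others. Their sum thus has variance at most $3n\E v_1^4$. Summing over $h$ by the triangle inequality in $L^2$, we get
\[
\E Q_{pq}^2\le3n\,\E v_1^4\,\Big(\sum_h|\gamma_h|\Big)^2\le Cn .
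\]
So the right hand side of (\ref{split}) has expectation at most $C/n$, which is the first part of (\ref{remainder}). Each $Q_{pq}^2$ and each $v_k^4$ involves no weight from at least one of the sets $I_1,I_2,I_3$. Applying (\ref{decay}) to each of these terms gives the second part.

\medskip\noindent
\emph{Conclusion.}
By (\ref{K}) and (\ref{remainder}), $|\beta_n|\le\E|K|\le C/\sqrt n$. Since $\E D(t)=-\ii\beta_nt^3/6$, taking expectations in (\ref{taylor}) and using (\ref{remainder}) yields, for all real $t$,
\begin{equation}\label{cf}
\big|\E e^{\ii tT_n}-g_n(t)\big|\le\frac Cn(t^2+t^6)e^{-c\min(t^2,n)},\qquad g_n(t):=e^{-t^2/2}\Big(1-\frac{\ii\beta_nt^3}6\Big).
\end{equation}

Esseen's smoothing inequality (cf.\ Feller \cite[Section XVI.3, Lemma 2]{Feller}) reads as follows. Let $F$ be a distribution function with mean zero and characteristic function $\hat F$. Let $G$ be differentiable, with $G(-\infty)=0$ and $G(\infty)=1$. Suppose that $G'$ is bounded and integrable, and that $\hat G(t)=\int e^{\ii tx}G'(x)\,dx$ is continuously differentiable with $\hat G'(0)=0$. Then, for every $M>0$,
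\[
\sup_x|F(x)-G(x)|\le\frac1\pi\int_{-M}^M\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{24\sup_x|G'(x)|}{\pi M}.
\]
Take $F(x)=P(T_n\le x)$, $G(x)=\Phi(x)+\beta_n(1-x^2)\phi(x)/6$ and $M=n$. Then $\hat G=g_n$ and $|G'|\le C$. In view of (\ref{cf}), the left hand side of (\ref{EE}) is at most
\[
\frac Cn\int_0^n(t+t^5)\big(e^{-ct^2}+e^{-cn}\big)\,dt+\frac Cn=O(1/n).
\]
This proves the theorem. $\square$

\subsection*{Proof of Corollary \ref{cor}}

By (\ref{order}), $|\beta_n|=n|\delta_n|/s_n^3\le C|\delta_n|/\sqrt n$. Since $(1-x^2)\phi(x)$ is bounded, the assertion follows from (\ref{EE}). $\square$

\begin{thebibliography}{99}

\bibitem{BGZ} Bentkus, V., G\"otze, F. and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. \emph{Ann. Statist.} \textbf{25}, 851--896.

\bibitem{Bobkov} Bobkov, S. G. (2020). Edgeworth corrections in randomized central limit theorems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{2256}. Springer.

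\bibitem{BMNS} Butyrin, B., Moulines, E., Naumov, A. and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

\bibitem{FMS} Fa\"y, G., Moulines, E. and Soulier, P. (2004). Edgeworth expansions for linear statistics of possibly long-range-dependent linear processes. \emph{Statist. Probab. Lett.} \textbf{66}, 275--288.

\bibitem{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.

\bibitem{Gotze} G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50}, 333--355.

\bibitem{GH} G\"otze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{64}, 211--239.

\bibitem{JWZ} Jirak, M., Wu, W. B. and Zhao, O. (2020). Sharp connections between Berry--Esseen characteristics and Edgeworth expansions for stationary processes. arXiv:2007.05717.

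\bibitem{KS} Klartag, B. and Sodin, S. (2010). Variations on the Berry--Esseen theorem. arXiv:1002.3970.

\bibitem{NOH} Nasari, M. M. and Ould-Haye, M. (2019). Confidence intervals with higher accuracy for short and long memory linear processes. arXiv:1901.03742.

\end{thebibliography}

\end{document}
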